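# Does Empirical Bayes Select an Elastic Net? Boundary Estimates and a $p^{3/4}$ Threshold for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two tuning parameters of the Bayesian elastic net (EN) are often chosen by maximizing the marginal likelihood. We ask whether the maximizer is an elastic net at all, that is, whether both of its coordinates are positive. We answer this question for independent Gaussian covariates with $p^{1/2+\nu}\le n\le p^{1-\nu}$ for some $\nu>0$, and unknown error variance. The coefficients are nonrandom, the signal-to-noise ratio is of order one, and no coefficient exceeds their root mean square by a power of $p$. The exact global maximizer is then governed by the sample kurtosis of the marginal correlations. If $n\ll p^{3/4}$ and the coefficients have bounded kurtosis, the maximizer is exactly the lasso or exactly ridge regression, each with limiting probability one half. If $n\gg p^{3/4}$, both penalties survive when the limiting kurtosis of the coefficients is in $(3,6)$, and one is removed when it is outside $[3,6]$. In particular, any fixed fraction of nonzero coefficients below one sixth then forces the lasso. We also obtain the limit law at $n\asymp p^{3/4}$. Entering each covariate $g$ times narrows the window to $(3,3+3/g)$.

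**MSC 2020 subject classifications:** primary 62C12, 62J07; secondary 62F12.

**Keywords:** Bayes factor, Bayesian lasso, boundary estimate, elastic net, empirical Bayes, kurtosis, marginal likelihood.

## 1 Introduction

Suppose that $n+1$ responses follow the linear model $y=\mu\mathbf 1+X\beta+\epsilon$, with $p$ covariates and independent $N(0,\sigma^2)$ errors. The elastic net of Zou and Hastie (2005) combines an $L_1$ and an $L_2$ penalty. In the Bayesian version studied by Roy and Chakraborty (2017), $(\mu,\sigma^2)$ has prior density $1/\sigma^2$, and the ratios $\beta_j/\sigma$ are independent with density proportional to

$$\exp\{-\lambda_1|b|-\lambda_2b^2/2\}.\tag{1}$$

The choice $\lambda_2=0$ gives the Bayesian lasso (Park and Casella, 2008), and $\lambda_1=0$ gives ridge regression. Like Li and Lin (2010), Roy and Chakraborty select $\lambda=(\lambda_1,\lambda_2)$ by maximizing the marginal likelihood $m_\lambda(y)$. They estimate the whole surface by importance sampling from several Markov chains, run at a set of skeleton points.

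The question studied here is whether this empirical Bayes (EB) rule keeps both penalties. The answer also matters for computation. Roy and Chakraborty's sufficient condition for valid Monte Carlo standard errors at $\lambda$ (their Lemma 3) requires a skeleton point strictly below $\lambda$ in both coordinates. No such point exists when $\lambda$ is on an axis.

The closest earlier work concerns the flatness of the surface. Van de Wiel et al. (2019) observe numerically that many pairs $(\lambda_1,\lambda_2)$ have nearly the same marginal likelihood. Van Nee et al. (2021) approximate the EN marginal likelihood by a ridge marginal likelihood, using a central limit theorem (CLT) with $n$ fixed and $p\to\infty$. That approximation is constant along curves of equal prior variance, so it cannot locate the maximum on such a curve. For the ridge prior alone, the variance estimate remains consistent under misspecification (Jiang et al., 2016; Dicker and Erdogdu, 2016). When the coefficients are observed directly, boundary estimates can occur because the truncated normal family is not steep (del Castillo, 1994).

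For more general priors, Fan et al. (2023) prove consistency of maximum marginal likelihood when $n\gtrsim p$. Lee and Deb (2026) give limit laws for a variational estimate when $p=o(n)$. Fan et al. (2026) reach $n=o(p)$ with moment estimators built from Hermite polynomials of $X^Ty$, and they point out that the existing likelihood theory requires $n\gtrsim p$. Their general risk bound, which allows correlated designs, gives a consistent fourth moment for $n\gg p^{32/33}$. For Gaussian designs they show that $n\gg p^{2/3}$ suffices for the third moment. The exponent $3/4$ below is the fourth moment counterpart of the latter.

Our contribution is an analysis of the exact marginal likelihood, and of its global maximizer, for Gaussian designs with $p^{1/2+\nu}\le n\le p^{1-\nu}$. The coefficients need not come from any prior. The expansion is accurate enough to locate the maximizer even when the profile Bayes factors between all EN shapes tend to one. It shows that a tuning parameter is then estimated as exactly zero.

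Section 2 gives the main result and derives it from four lemmas. Section 3 turns it into selection probabilities, and Section 4 applies it to sparse and grouped signals. Section 5 discusses its limitations. The lemmas are proved in the supplementary material at the end.

## 2 The hierarchical model and its marginal likelihood

### 2.1 Scale and shape of the elastic net prior

The EN was designed for groups of strongly correlated covariates. To cover the extreme case, fix an integer $g\ge1$ and let the fitted model contain $g$ identical copies of each column of $X$. Each copy has its own coefficient with prior (1). The ordinary model is $g=1$.

We maximize over $\Lambda=[0,\infty)^2\setminus\{(0,0)\}$. Let $s_\lambda^2$ and $\kappa$ be the variance and the excess kurtosis of the sum of $g$ independent draws from (1). Put $h=ps_\lambda^2/(1+ps_\lambda^2)$. Let $\pi_\kappa$ be the density of the sum after scaling to unit variance. Throughout, $c$ and $C$ denote positive constants that do not depend on $p$ or $\lambda$.

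**Lemma 1.** *The map $\lambda\mapsto(h,\kappa)$ is a bijection from $\Lambda$ onto $(0,1)\times[0,3/g]$, and*

$$\kappa=0\iff\lambda_1=0,\qquad \kappa=3/g\iff\lambda_2=0 .$$

*The densities $\pi_\kappa$ are even, log-concave and bounded by $C$. They are twice continuously differentiable in $\kappa\in[0,3/g]$, with $|\partial_\kappa^i\pi_\kappa(b)|\le C(1+|b|)^C\pi_\kappa(b)$ for $i=1,2$. Moreover, $\pi_\kappa$ is a mixture of $N(0,v)$ distributions with $Ev=1$, $P(v>s)\le Ce^{-cs}$ and $P(v<s)\le Cs$.*

### 2.2 Limiting behavior of the empirical Bayes estimate

From now on $\beta$ and $\sigma$ denote the true, nonrandom parameters, which may depend on $p$. Write $|\cdot|$ for the Euclidean norm and define

$$h_*=\frac{|\beta|^2}{|\beta|^2+\sigma^2},\qquad \kappa_*=\frac{p\sum_j\beta_j^4}{|\beta|^4}-3,\qquad \mathcal I=\frac{h_*^4n^4}{24p^3}.$$

We let $p\to\infty$ under two assumptions.

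**(A1)** The entries of $X$ are independent $N(0,1)$, independent of $\epsilon$, and $p^{1/2+\nu}\le n\le p^{1-\nu}$ for a fixed $\nu>0$.

**(A2)** $h_*$ is bounded away from $0$ and $1$, and $\max_j|\beta_j|\le p^{-1/2+o(1)}|\beta|$.

Let $\tilde y$ be the centered response. Define the marginal scores, their moments and a rescaled sample kurtosis by

$$t_j=\frac{X_j^T\tilde y}{|\tilde y|},\qquad M_i=\frac1p\sum_jt_j^i,\qquad \tilde\kappa=\frac{M_4-3M_2^2}{(M_2-1)^2}.$$

Let $\ell(\kappa)=\sup_h\log m_{\lambda(h,\kappa)}(y)$ be the profile log marginal likelihood. Let $\Pi$ be the projection of $\mathbb R$ onto $[0,3/g]$.

**Proposition 1.** *Assume (A1) and (A2). With probability tending to one, $m_\lambda(y)$ attains its maximum on $\Lambda$. Uniformly over all maximizers $(\hat h,\hat\kappa)$, we have $\hat h=h_*+o_P(1)$ and*

$$\hat\kappa=\Pi\big(\tilde\kappa+o_P(1+\mathcal I^{-1/2})\big),\qquad \tilde\kappa=\kappa_*+\mathcal I^{-1/2}Z+o_P(1+\mathcal I^{-1/2}),\tag{2}$$

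*where $Z\xrightarrow{d}N(0,1)$. Uniformly in $\kappa\in[0,3/g]$,*

$$\ell(\kappa)-\ell(0)=\mathcal I\,(\kappa\tilde\kappa-\kappa^2/2)+o_P(\mathcal I+\mathcal I^{1/2}).\tag{3}$$

The error in (2) is inside the projection. This is what yields exact zeros for $\hat\lambda_1$ and $\hat\lambda_2$.

We first normalize the problem. Integrating out $\mu$ amounts to projecting on $\mathbf 1^\perp\cong\mathbb R^n$. After rescaling $X$ and $y$, we may assume that the columns $x_j$ of $X$ are independent $N(0,I_n/p)$ and that

$$y=Xa+\sqrt{1-h_*}\,\epsilon,\qquad \epsilon\sim N(0,I_n).$$

Here $|a|^2=ph_*$, $\sum_ja_j^4=ph_*^2(3+\kappa_*)$ and $\max_j|a_j|\le p^{o(1)}$. With $e=y/|y|$, the marginal scores are $t=\sqrt p\,X^Te$.

Given $X$, let $f=f_{h,\kappa}$ be the density of $\sqrt h\,Xb+\sqrt{1-h}\,\epsilon'$. Here $b$ has independent $\pi_\kappa$ coordinates and $\epsilon'\sim N(0,I_n)$ is independent of $b$. Integrating out $\sigma$ shows that $m_\lambda(y)$ is proportional to

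$$L(h,\kappa)=\frac{\int_0^\infty\rho^{n-1}f(\rho y)\,d\rho}{\int_0^\infty\rho^{n-1}\phi_n(\rho y)\,d\rho},\tag{4}$$

where $\phi_n$ is the $N(0,I_n)$ density. We have used that the numerator is unchanged when the random vector with density $f$ is multiplied by a positive constant.

Put $\alpha=n/p$ and $\delta=p^{-\nu/8}$. Following Erdős et al. (2013), write $A\prec B$, or $A=O_\prec(B)$, if $P(|A|>p^\eta B)\le p^{-r}$ for all $\eta,r>0$ and all large $p$. Define Hermite polynomials by $e^{xu-x^2K/2}=\sum_iH_i(u;K)x^i/i!$.

The next lemma identifies $Z$.

**Lemma 2.** *There are independent $N(0,1)$ variables $\zeta_j$ such that $t_j=\zeta_j+\gamma a_j$, where $\gamma=\sqrt\alpha+O_\prec(p^{-1/2})$. With $Z=(24p)^{-1/2}\sum_jH_4(\zeta_j;1)$,*

$$M_2=1+\alpha h_*+O_\prec(p^{-1/2}),\qquad M_4=3+O_\prec(\alpha),$$

$$\tilde\kappa=\kappa_*+\mathcal I^{-1/2}Z+O_\prec\big(\delta(1+\mathcal I^{-1/2})\big).$$

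*The variables $T_j=\frac{h_*^2}{24}H_4(x_j^Ty-a_j\alpha;\alpha)$ satisfy $\sum_jT_j=\mathcal I^{1/2}\{Z+O_\prec(\delta)\}$.*

The following bound confines the maximizer to a thin strip.

**Lemma 3.** *With probability tending to one, $\log L(h_*,0)\ge\frac{n\alpha}4(h_*^2-\delta^3)$ and*

$$\log L(h,\kappa)\le\frac{n\alpha}{4}\Big\{\big(h_*^2-(h-h_*)^2\big)_++\delta^3\Big\}\quad\text{for all }(h,\kappa).$$

The main work is to compute the slope of the surface inside that strip.

**Lemma 4.** *Simultaneously for all $(h,\kappa)$ with $|h-h_*|\le\delta$ and $\partial_hL(h,\kappa)=0$,*

$$\partial_\kappa\log L(h,\kappa)=\mathcal I(\kappa_*-\kappa)+\mathcal I^{1/2}Z+O_\prec\big(\delta(\mathcal I+\mathcal I^{1/2})\big).\tag{5}$$

*Proof of Proposition 1.* Let $\ell_\delta(\kappa)=\max_{|h-h_*|\le\delta}\log L(h,\kappa)$ and $\ell_0=\ell_\delta(0)-\delta^2n\alpha/8$. By Lemma 3, $\log L(h,\kappa)<\ell_0$ whenever $|h-h_*|\ge\delta$. Hence the maximum is attained, and every maximizer has $|\hat h-h_*|<\delta$ and $\partial_hL=0$. Optimality in $\kappa$ gives

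$$\hat\kappa=\Pi\big(\hat\kappa+\mathcal I^{-1}\partial_\kappa\log L(\hat h,\hat\kappa)\big).$$

Lemmas 2 and 4 and the CLT for $Z$ now give (2).

The function $\ell_\delta$ is Lipschitz. As long as $\ell_\delta(\kappa)\ge\ell_0$, every $h$ that attains it is stationary and is a global maximizer for that $\kappa$. At almost every such $\kappa$, the derivative $\ell_\delta'(\kappa)$ is therefore given by (5). Its size is $O_\prec(\mathcal I+\mathcal I^{1/2})$, which is smaller than $\delta^2n\alpha$ by a power of $p$. So, starting from $\kappa=0$, the function $\ell_\delta$ never falls to $\ell_0$. Integrating (5) proves (3). ∎

## 3 Selection of the penalty

The following is immediate from (2) and Lemma 1. Here $\Phi$ is the standard normal distribution function.

**Corollary 1.** *Assume (A1) and (A2).*

*(a) If $n=o(p^{3/4})$ and $\kappa_*$ is bounded, then*

$$P(\hat\lambda_1=0)\to\tfrac12,\qquad P(\hat\lambda_2=0)\to\tfrac12 .$$

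*With probability tending to one, the lasso is selected exactly when $M_4>3M_2^2$.*

*(b) If $\mathcal I\to\mathcal I_0\in(0,\infty)$ and $\kappa_*\to\kappa_0<\infty$, then $\hat\kappa$ converges in law to the projection on $[0,3/g]$ of a $N(\kappa_0,1/\mathcal I_0)$ variable, and*

$$P(\hat\lambda_1=0)\to\Phi\big(-\kappa_0\sqrt{\mathcal I_0}\big),\qquad P(\hat\lambda_2=0)\to\Phi\big((\kappa_0-3/g)\sqrt{\mathcal I_0}\big).$$

*(c) If $n/p^{3/4}\to\infty$, then $\hat\kappa=\Pi(\kappa_*+o_P(1))$. With probability tending to one, $\hat\lambda_1=0$ if $\limsup\kappa_*<0$, and $\hat\lambda_2=0$ if $\liminf\kappa_*>3/g$. Both are positive if $\kappa_*$ stays in a compact subset of $(0,3/g)$.*

In (a), sparse and dense coefficient vectors are equally likely to be given the lasso in the limit. In (b), the limit has the projected normal form familiar from boundary problems (Chernoff, 1954), here with both boundaries active.

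Equation (3) also determines how far the ridge approximation of van Nee et al. (2021) extends for the profile likelihood. A quadratic with second derivative $-\mathcal I$ oscillates by at least $c\,\mathcal I$ on $[0,3/g]$. This gives the next result.

**Corollary 2.** *Assume (A1) and (A2), with $\kappa_*$ bounded. Then $\sup_\kappa|\ell(\kappa)-\ell(0)|\to0$ in probability if and only if $n=o(p^{3/4})$.*

## 4 Applications

### 4.1 Sparse and grouped signals

If at most $\theta p$ coefficients are nonzero, the Cauchy–Schwarz inequality gives $\kappa_*\ge1/\theta-3$. Equality holds for $\theta p$ nonzero coefficients of equal magnitude. Corollary 1(c) then has the following consequence.

**Corollary 3.** *Assume (A1), (A2) and $n/p^{3/4}\to\infty$, and fix $\theta\in(0,1]$. Each statement below holds with probability tending to one.*

*(a) If at most $\theta p$ coefficients are nonzero and $\theta<g/(3g+3)$, then $\hat\lambda_2=0$.*

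*(b) Suppose that the nonzero coefficients have equal magnitude and that their proportion tends to $\theta$. If $g/(3g+3)<\theta<1/3$, both tuning parameters are positive. If $\theta>1/3$, then $\hat\lambda_1=0$.*

For $g=1$ the sharp threshold in (a) is one sixth. The window in (b) has length $1/(3g+3)$. Thus perfectly correlated groups, which motivate the EN, shrink the range of signals for which EB selects it.

### 4.2 Some standard coefficient patterns

Table 1 takes the coefficient patterns from the simulations of Roy and Chakraborty (2017), repeats them periodically, and rescales them to satisfy (A2). It refers to independent covariates with $g=1$. It makes no prediction for the original simulations, which have correlated covariates and $p<n$.

| Pattern | $\kappa_*$ | $n\ll p^{3/4}$ | $n\gg p^{3/4}$ |
|---|---|---|---|
| $3,\ 1.5,\ 2$ and five zeros | $0.51$ | lasso or ridge, $1/2$ each | elastic net |
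| all equal | $-2$ | lasso or ridge, $1/2$ each | ridge |
| half equal, half zero | $-1$ | lasso or ridge, $1/2$ each | ridge |
| 15 equal, 25 zero | $-1/3$ | lasso or ridge, $1/2$ each | ridge |

Table 1: Limiting EB selection under (A1) and (A2).

## 5 Discussions

Under (A1) and (A2), the shape selected by the marginal likelihood is predicted by $\tilde\kappa$, which costs one matrix–vector product. Boundary estimates are common in this setting, so a numerical search should include both axes. The ratio of the densities (1) at $\lambda$ and $\lambda'$ is bounded whenever $\lambda'\le\lambda$ coordinatewise. This suggests placing skeleton points on the axes as well.

The results are asymptotic, and we have not optimized the error terms. The columns have unit population variance and are not rescaled to equal sample norms. We do not treat correlation other than exact replication, the ranges $n\lesssim\sqrt p$ and $n\asymp p$, or signals supported on $p^{1-c}$ coordinates.

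## Supplementary Material

Assumption (A1) gives $n^{-1/2}\le\sqrt\alpha\le\delta^4$, $\sqrt p/n\le\delta^8$ and $n\alpha\ge p^{2\nu}$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm, $r\ge2$. Besides the Hoeffding and Bernstein inequalities, we use the following facts.

- **(F1)** Linear images and convolutions of log-concave laws are log-concave (Prékopa, 1973). If $U(x)-c|x|^2/2$ is convex, the density $e^{-U}$ satisfies $\operatorname{Var}\varphi\le c^{-1}E|\nabla\varphi|^2$ (Brascamp and Lieb, 1976).
- **(F2)** For $\xi\sim N(0,\tau I)$ and smooth vector valued $\varphi$, $\|\varphi-E\varphi\|_r\le C_r\sqrt\tau\,\big\|\|\nabla\varphi\|_F\big\|_r$ (Pisier, 1986).
- **(F3)** Martingale differences satisfy $\|\sum d_i\|_r^2\le C_r\sum\|d_i\|_r^2$ (Burkholder, 1973).
- **(F4)** The singular values of an $n\times m$ standard Gaussian matrix, $n\le m$, lie within $\sqrt n+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).
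- **(F5)** On $[-1,1]$, $\|\varphi^{(i)}\|_\infty\le C_m(\|\varphi\|_\infty+\|\varphi\|_\infty^{1-i/m}\|\varphi^{(m)}\|_\infty^{i/m})$ for $i\le m$ (the Landau–Kolmogorov inequality).
- **(F6)** If $x,x'$ are independent $N(0,I_n/p)$ and independent of $(w,A)$, then $x^Tw\prec|w|/\sqrt p$. Both $x^TAx-\operatorname{tr}A/p$ and $x^TAx'$ are $O_\prec(\|A\|_F/p)$.

### S1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* First take $g=1$. Each density (1) is a rescaling of exactly one density with $\lambda=(u,1-u)$, $u\in[0,1]$. The moments of the latter are smooth on the closed interval. If $s=s(u)$ is its standard deviation, the standardized density has parameters $(us,(1-u)s^2)$. The derivatives of these two parameters cannot vanish together, since the first would require $s'<0$ and the second $s'>0$.

The score in $u$ of the standardized density is therefore a nonzero polynomial of degree at most two in $|b|$. It is orthogonal to $1$ and $b^2$, so it must change sign at two points $0<b_1<b_2$. Its product with $(b^2-b_1^2)(b^2-b_2^2)$ has constant sign and has expectation $d\kappa/du$. Thus $u\mapsto\kappa$ is a diffeomorphism from $[0,1]$ onto $[0,3]$. The bounds on $\pi_\kappa$ and its derivatives follow from the explicit form of the density.

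The standardized parameters satisfy $c\le\max(\lambda_1,\lambda_2)\le C$. If $\lambda_1=0$, take $v=1$. Otherwise take $v=(\tau^{-2}+\lambda_2)^{-1}$, where $\tau^2$ has density proportional to $e^{-\lambda_1^2\tau^2/2}(1+\lambda_2\tau^2)^{-1/2}$ (Roy and Chakraborty, 2017, equation (6)). This density is bounded by $C$, which gives $P(v<s)\le Cs$. Also $v\le\min(\tau^2,1/\lambda_2)$, and $\tau^2$ is stochastically smaller than an exponential variable with rate $\lambda_1^2/2$. This gives the upper tail.

For general $g$, the excess kurtosis is divided by $g$ and the mixing variables are averaged. Log-concavity follows from (F1). The ratio $|\partial_\kappa^i\pi_\kappa(b)|/\pi_\kappa(b)$ is bounded by a conditional polynomial moment of the summands given their sum. Since $\pi_\kappa(b)\ge e^{-C(1+b^2)}$ and the summands have bounded densities and exponential tails, they may be truncated at $C'(1+b^2)$ at a bounded cost. This proves the polynomial bound. ∎

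*Proof of Lemma 2.* Take an orthonormal basis of $\mathbb R^n$ whose first vector is $e$. Given $y$, the rows of $X$ in this basis are independent and Gaussian, with covariance

$$p^{-1}(I-aa^T/p).\tag{6}$$

The first row is $t^T/\sqrt p$ and has mean $|y|a^T/p$. The remaining rows, which form a matrix $X_\perp$, have mean zero. We have $(I-aa^T/p)^{1/2}=I-c_*aa^T/p$ for some $c_*\in(0,1]$. Thus $t=\zeta+\gamma a$ with $\gamma=|y|/\sqrt p-c_*a^T\zeta/p$. Since $y\sim N(0,I_n)$, the estimate for $\gamma$ follows.

Expanding in $\gamma a_j$ and applying (F3) to the centered sums gives the formula for $M_2$, and

$$\frac1p\sum_jH_4(t_j;1)=\sqrt{24/p}\,Z+\gamma^4h_*^2(3+\kappa_*)+O_\prec(\sqrt{\alpha/p}).$$

The left side equals $M_4-3M_2^2+3(M_2-1)^2$, and $(M_2-1)^2=\alpha^2h_*^2\{1+O_\prec(\sqrt p/n)\}$. This gives the formulas for $M_4$ and $\tilde\kappa$.

Finally, $(x_j^Ty-a_j\alpha)/\sqrt\alpha=\zeta_j+\gamma_1\zeta_j+\gamma_2a_j$, where $\gamma_1\prec n^{-1/2}$ and $\gamma_2\prec p^{-1/2}$ do not depend on $j$. Both $\zeta_jH_3(\zeta_j;1)$ and $a_jH_3(\zeta_j;1)$ are centered. Taylor's formula therefore shows that the perturbation changes $\sum_jH_4(\zeta_j;1)$ by $O_\prec(p/n)$, and $p/n\le\delta\sqrt p$. ∎

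### S2 Proof of Lemma 3

Put $W_v=\sum_jv_jx_jx_j^T$ and $\Sigma_v=(1-h)I+hW_v$. The mixture representation and (4) give

$$L(h,\kappa)=E_v\big[(\det\Sigma_v)^{-1/2}(e^T\Sigma_v^{-1}e)^{-n/2}\big].\tag{7}$$

**Step 1: the lower bound.** For $\kappa=0$ we have $\Sigma_v=I+hA$, where $A=XX^T-I$. Here $\|A\|\prec\sqrt\alpha$ by (F4). Chi-square concentration gives $\operatorname{tr}A\prec\sqrt\alpha$ and, applied to each row, $\operatorname{tr}A^2=n\alpha\{1+O_\prec(n^{-1/2})\}$. Also $e^TAe=M_2-1$. By (6) and $a^Tt/p\prec\sqrt\alpha$,

$$|Ae|^2=(M_2-1)^2+|X_\perp t|^2/p=\alpha\{1+O_\prec(\sqrt\alpha)\}.$$

Expanding (7) gives

$$\log L(h_*,0)=\frac{h_*^2}4\operatorname{tr}A^2+\frac n2\big(h_*e^TAe-h_*^2|Ae|^2\big)+O_\prec(n\alpha^{3/2})=\frac{n\alpha}4\{h_*^2+O_\prec(\delta^4)\}.$$

**Step 2: a conditional mean.** Let $Q=|b|^2/p-(a^Tb/p)^2$, and let $N$ be standard normal. By (6), $X_\perp b\sim N(0,QI_{n-1})$ given $(y,t,b)$. Averaging (4) over $X_\perp$ gives

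$$E(L\mid y,t)=\frac{E_{b,N}\big[(\sqrt{h/p}\;t^Tb+\sqrt{1-h}\,N)_+^{n-1}\,\varphi(b)\big]}{EN_+^{n-1}},\qquad\varphi(b)=\{1+h(Q-1)\}^{-(n-1)/2}.$$

Stirling's formula gives $x_+^{n-1}/EN_+^{n-1}\le Ce^{\sqrt n\,x-n/2}$ for all real $x$. Hence

$$E(L\mid y,t)\le Ce^{-nh/2}E_b\big[e^{\sqrt{h\alpha}\,t^Tb}\varphi(b)\big].\tag{8}$$

For $i=0,1$ define

$$\Theta_i=-\frac{nh}2+\sum_j\log E\exp\Big\{\sqrt{h\alpha}\,t_jb_j-\frac{ih\alpha}2(b_j^2-1)\Big\}.$$

For small $|u|$ and small $s\ge0$,

$$\log Ee^{ub_j-s(b_j^2-1)}=\frac{u^2}2+\frac{\kappa+2}2(s^2-su^2)+\frac{\kappa u^4}{24}+O(u^6+s^3).$$

Insert the moments from Lemma 2. The leading terms involving $\kappa$ cancel in $\Theta_1$. Simultaneously in $(h,\kappa)$, with probability tending to one,

$$\Theta_0\le Chn\alpha,\qquad\Theta_1=\frac{n\alpha}4\{2hh_*-h^2+O_\prec(\delta^4)\}.$$

Let $\tilde P$ be the product law obtained by tilting the prior of $b$ by $e^{\sqrt{h\alpha}\,t^Tb}$. Its coordinates have bounded densities and uniformly exponential tails. Moreover, $\tilde E|b|^2/p=1+O_\prec(\alpha)$ and $\tilde Ea^Tb/p\prec\alpha$. Put $\omega=\alpha^{3/4}$ and $d(b)=\max(1-|b|^2/p,\,|a^Tb|/p)$. Bernstein's inequality, in its one-sided form for $|b|^2$, gives

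$$\tilde P(d>s)\le3\exp(-p^{1-o(1)}s^2),\qquad\omega\le s\le1.\tag{9}$$

We split the right side of (8), which equals $Ce^{\Theta_0}\tilde E\varphi$, into four parts.

1. If $d\le\omega$ and $|b|^2/p\le1+\omega$, then $\varphi\le C\exp\{-\frac{h\alpha}2\sum_j(b_j^2-1)+Cn\omega^2\}$. The contribution is at most $Ce^{\Theta_1+Cn\alpha^{3/2}}$.
2. If $d\le\omega$ and $|b|^2/p>1+\omega$, then $\varphi\le e^{-chn\omega}$. The contribution is at most $Ce^{\Theta_0-chn\omega}\le C$.
3. If $\omega<d\le1/4$, then $Q\ge1-2d$ and $\varphi\le e^{Cnd}$. Summing (9) over dyadic ranges of $d$ bounds the contribution by $\exp(Cn\alpha-p^{1-o(1)}\omega^2)\le1$, because $p\omega^2=n\sqrt\alpha$.
4. For $d>1/4$, use $Q\ge(1-h_*)|b|^2/p$. The densities are bounded, so integration over $3n$ coordinates gives $\tilde E|b|^{-2n}\le C^n$. Thus $\tilde E\varphi^2\le(Cp)^n$. By the Cauchy–Schwarz inequality and (9), the contribution is at most one.

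Consequently, simultaneously in $(h,\kappa)$,

$$E(L\mid y,t)\le C\exp\Big[\frac{n\alpha}4\{(2hh_*-h^2)_++O_\prec(\delta^4)\}\Big].\tag{10}$$

**Step 3: uniformity.** By (F4) and a union bound over at most $e^{0.06p}$ sets, the following holds with probability tending to one: all $|x_j|\le1$, and every set of at least $0.99p$ columns has $\sum x_jx_j^T\succeq I/5$. Lemma 1 then gives

$$P_v\{\lambda_{\min}(W_v)<s\}\le2^p(Cs)^{p/100},\qquad\|W_v\|\le\sum_jv_j.$$

So $cI\preceq W_v\preceq CpI$ outside a set of prior probability $e^{-p}$, and the $n$th moment of the condition number of $W_v$ is at most $p^{Cn}$. The integrand in (7) is at most this condition number to the power $n/2$. The exceptional set therefore contributes at most one to (7). Off that set, moving $h$ to the nearest point of $[p^{-3},1-p^{-3}]$ changes the integrand by a factor of at most two.

For $h$ in this interval, $p^{-C}\le\max(\lambda_1,\lambda_2)\le p^C$. Round both coordinates of $\lambda$ down to multiples of $p^{-C'}$, with $C'$ large. The unnormalized prior (1) increases, its integral grows by a factor of at most $1+p^{-2}$, and $h$ changes by at most $1/p$. Hence there is a fixed set of polynomially many points such that every $(h,\kappa)$ satisfies

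$$L(h,\kappa)\le1+4L(h',\kappa')$$

for some point $(h',\kappa')$ of the set with $|h-h'|\le2/p$. Apply (10) and the conditional Markov inequality, with factor $e^{\delta^3n\alpha/8}$, at each of these points. Since $\delta^3n\alpha\ge p^\nu$, a union bound completes the proof. ∎

### S3 Three auxiliary lemmas

In this section and the next, $|h-h_*|\le\delta$. We also take $|\rho-1|\le\delta$ unless stated otherwise. Angle brackets denote posterior expectations for fixed $(\rho,h,\kappa)$.

We first record a crude bound. By Jensen's inequality, the posterior of $(b,v)$ given an observation $z$ has density at most

$$\exp\{C(|z|^2+\|X\|_F^2)\}\tag{11}$$

with respect to the prior. The prior has exponential tails, so all posterior moments of $b$ are bounded by polynomials in $p$, $|z|$ and $\|X\|_F$. By Lemma 1, the same holds for $\partial_\kappa\log f$, $\nabla\log f$, $\Delta f/f$ and their first derivatives in $(z,h,\kappa)$.

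This has two consequences. The $\prec$ bounds below are equivalent to bounds in every $L^r$, up to factors $p^\eta$, and so survive conditional expectations. Also, a $\prec$ bound that holds at each parameter value, with uniform constants, holds simultaneously at all values, by a union bound over a grid of polynomial size.

We use the leave-one-column-out, or cavity, method (see for example El Karoui et al., 2013). For a set $J$ of at most two indices, let $f_J$ be defined like $f$ with the columns in $J$ removed. Put

$$y_J=y-\sum_{j\in J}a_jx_j,\quad z_J=\rho y_J,\quad w_J=-\nabla\log f_J(z_J),\quad\Gamma_J=-\nabla^2\log f_J(z_J).$$

These are independent of the columns in $J$.

**Lemma S1.** *We have $0\preceq-\nabla^2\log f_J\preceq CI$ everywhere, and $|w_J-z_J|+\|\Gamma_J-I\|_F\prec\sqrt{n\alpha}$.*

*Proof.* Omit the columns in $J$ from $\Sigma_v$, and put $\Omega=\Sigma_v^{-1}\preceq CI$. At any point $z$, with brackets referring to the model $f_J$,

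$$-\nabla\log f_J=\langle\Omega\rangle z,\qquad-\nabla^2\log f_J=\langle\Omega\rangle-\operatorname{Cov}(\Omega z).\tag{12}$$

Together with log-concavity, this proves the first claim.

Now take $z=z_J$ and $M=\log^2p$. Write $\Sigma_v=I+A+B$, where

$$A=h\Big(\sum_{j\notin J}\min(v_j,M)x_jx_j^T-I\Big),\qquad B=h\sum_{j\notin J}(v_j-M)_+x_jx_j^T.$$

Draw $v$ from its prior, independently of $X$. The event

$$\|A\|\le M^2\sqrt\alpha,\qquad\sum_j(v_j-M)_+\le Mn$$

fails with probability at most $e^{-cMn}$. For the first inequality, apply Hoeffding's inequality to $\sum_j\min(v_j,M)$. Then, given $v$, apply Bernstein's inequality on a $1/4$-net of the sphere with $9^n$ points. For the second, use $Ee^{c(v-M)_+}\le1+Ce^{-cM}$. By Markov's inequality and (11), the event has posterior probability at least $1-e^{-n}$, outside a set of data of probability $Ce^{-cn}$.

By (F6), $\max_j|x_j|^2\prec\alpha$ and $\max_j(x_j^Tz)^2\prec\alpha$. On the event, therefore, $\operatorname{tr}B$ and $z^TBz$ are $O_\prec(n\alpha)$. Also $\|\Omega-(I+B)^{-1}\|\le C\|A\|$ and $\{I-(I+B)^{-1}\}^2\preceq B$. It follows that

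$$\big\langle|\Omega z-z|^2+\|\Omega-I\|_F^2\big\rangle\prec n\alpha.$$

The covariance in (12) has trace $O_\prec(n\alpha)$. By log-concavity it is at most $\langle\Omega\rangle\preceq CI$. Its squared Frobenius norm is thus $O_\prec(n\alpha)$, and (12) gives the result. ∎

The next lemma says that $\log f_J$ is almost exactly quadratic along the removed columns. Its proof applies the Poincaré inequality twice, in the spirit of Bobkov et al. (2017).

**Lemma S2.** *The function $D_J=\Delta f_J/f_J$ satisfies*

$$|\nabla D_J(z)|\le C(|z|+\sqrt n).\tag{13}$$

*Let $\Psi(\xi)=\log f_J(z_J+\xi)-\log f_J(z_J)+w_J^T\xi+\xi^T\Gamma_J\xi/2$. For $J=\{j,k\}$ and each fixed $i\ge0$,*

$$\sup_{|s|,|s'|\le\alpha^{-1/2}}|\partial_s^i\Psi(sx_j+s'x_k)|\prec\alpha^{i/2}/n.\tag{14}$$

*The same bound holds for $J=\{j\}$ with $s'=0$.*

*Proof.* The density $f_J$ is a log-concave law convolved with $N(0,(1-h)I)$. Up to a quadratic, $\log f_J$ is therefore the cumulant generating function of a strongly log-concave law. At each point, its derivatives of order three and higher are the cumulants of a centered vector $V$ that satisfies the variance inequality in (F1) with a uniform constant.

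For a vector $u$ and a matrix $A$, that inequality gives $|\operatorname{Cov}(u^TV,V^TAV)|\le C|u|\|A\|_F$. Hence, everywhere,

$$\|\nabla^2\Psi(\xi)\|_F\le C|\xi|,\qquad|\nabla\Delta\Psi|\le C\sqrt n,\qquad|\Delta^2\Psi|=\big|\operatorname{Var}|V|^2-2\|\operatorname{Cov}V\|_F^2\big|\le Cn.$$

Since $f_J$ is even, Lemma S1 gives $|\nabla\log f_J(z)|\le C|z|$. Now (13) follows from $D_J=|\nabla\log f_J|^2+\Delta\log f_J$.

Let $\xi\sim N(0,\tau I)$ with $\tau\le2/n$. The function $\Psi$ and its first two derivatives vanish at zero. The heat equation therefore gives $|E\Psi(\xi)|\le C\tau^2n$ and $|E\nabla\Psi(\xi)|\le C\tau\sqrt n$. Applying (F2) to $\nabla\Psi$ gives $\|\nabla\Psi(\xi)\|_r\le C_r/\sqrt n$. Applying it to $\Psi$ then gives $\|\Psi(\xi)\|_r\le C_r/n$. With a grid in $(s,s')$, this proves (14) for $i=0$.

For $m\ge3$, the $m$th derivative in $s$ is a cumulant of $x_j^TV$, so it is at most $C_m|x_j|^m$ in absolute value. Apply (F5) in the variable $s\sqrt\alpha$, with $m$ arbitrarily large. ∎

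Let $E_j$ denote integration over $x_j$, with $\epsilon$ and the other columns fixed. The following inequality is an $L^r$ version of the dyadic argument of Bousquet et al. (2020).

**Lemma S3.** *Suppose that $E_jY_j=0$, $\|Y_j\|_r\le A$, and $\|Y_j-E_kY_j\|_r\le B$ for all $k\ne j$. Then $\|\sum_jY_j\|_r\le C_r(\sqrt p\,A+pB\log p)$.*

*Proof.* At level $l$, divide the indices into consecutive dyadic blocks of size at most $2^l$. Obtain $Y_j^l$ from $Y_j$ by integrating out the other columns in the block of $j$. Thus $Y_j^0=Y_j$.

The difference $Y_j^l-Y_j^{l+1}$ is a sum of at most $2^l$ martingale differences of norm at most $B$. By (F3), its norm is at most $C_r2^{l/2}B$. Within one block of level $l$, these differences are independent and centered given $\epsilon$ and the columns outside the block. Their sum over the block has norm at most $C_r2^lB$. Each level therefore contributes at most $C_rpB$.

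At the top level, the $Y_j^l$ are independent and centered given $\epsilon$. Their sum has norm at most $C_r\sqrt p\,A$. ∎

### S4 Proof of Lemma 4

Write $\dot\pi=\partial_\kappa\pi_\kappa$ and $D=\Delta f/f$. Then

$$\partial_\kappa\log f(\rho y)=\sum_jS_j,\qquad S_j=\langle\dot\pi(b_j)/\pi_\kappa(b_j)\rangle.$$

We expand this sum for fixed $\rho$, and integrate over $\rho$ at the end.

**Step 1: a scalar score.** Define

$$\mathcal S(U,K)=\partial_\kappa\log\int\pi_\kappa(b)\,e^{\sqrt h\,Ub-hKb^2/2}\,db.$$

This function is even in $U$. It has bounded derivatives of every order for $|U|\le c$ and $0\le K\le1$. We multiply it by a smooth cutoff that is even in $U$ and equals one near the origin. This affects only events of negligible probability below.

Give $U$ weight one and $K$ weight two. The integrals of $1,b,b^2,b^3$ against $\dot\pi$ vanish, and that of $b^4$ equals one. So the Taylor expansion of $\mathcal S$ starts at weight four. With $H_i=H_i(U;K)$, its parts of weights four, six and eight are

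$$\frac{h^2}{24}H_4,\qquad c_6H_6-\frac{h^3}{48}H_2H_4,\qquad c_8H_8-\frac{hc_6}2H_2H_6+\frac{h^4}{96}H_2^2H_4-\frac{(3+\kappa)h^4}{576}H_4^2,\tag{15}$$

where $c_6$ and $c_8$ are bounded.

Fix $j$, and put $\bar a=\rho a_j$ and $F(u,K)=\mathcal S(u+\bar aK,K)$. Let $F^+$ be the part of $F$ that is even in $u$. For $u\prec\sqrt\alpha$ and $0\le K\prec\alpha$, (15) gives

$$F=\tfrac{h^2}{24}H_4(u;K)+O_\prec(\alpha^{5/2}),\quad\partial_uF=\tfrac{h^2}6H_3(u;K)+O_\prec(\alpha^2),\quad\partial_u^2F\prec\alpha,\tag{16}$$

$$\partial_KF^+=-\tfrac{h^2}4H_2(u;K)+O_\prec(\alpha^2),\qquad\partial_K^2F^+\prec1.\tag{17}$$

**Step 2: reduction to the scalar score.** Let $J=\{j,k\}$. Put

$$u=x_j^Tw_J,\quad K=x_j^T\Gamma_Jx_j,\quad u'=x_k^Tw_J,\quad K'=x_k^T\Gamma_Jx_k,\quad K''=x_j^T\Gamma_Jx_k.$$

By Lemma S1 and (F6),

$$u=x_j^Ty_J+O_\prec(\delta\sqrt\alpha),\qquad K=\alpha+O_\prec(\alpha^{3/2}),\qquad K''=x_j^Tx_k+O_\prec(\alpha/\sqrt p).\tag{18}$$

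In particular, $u,u'\prec\sqrt\alpha$ and $K''\prec\sqrt{\alpha/p}$.

Put $s=\rho a_j-\sqrt h\,b_j$ and $s'=\rho a_k-\sqrt h\,b_k$. The posterior density of $(b_j,b_k)$ is proportional to $\pi_\kappa(b_j)\pi_\kappa(b_k)G$, where

$$G=\frac{f_J(z_J+sx_j+s'x_k)}{f_J(z_J)}=\exp\Big\{-su-s'u'-\frac{s^2K+s'^2K'}2-ss'K''+\Psi(sx_j+s'x_k)\Big\}.$$

Log-concavity gives $G\le e^{-su-s'u'}$. The region where $|b_j|$ or $|b_k|$ exceeds $\log^2p$ thus contributes less than any power of $1/p$ to every integral below. On the remaining region $G=1+O_\prec(\sqrt\alpha)$. In particular, $\langle s'\rangle=a_k+O_\prec(\delta)$.

Condition on $b_k$ and put $\hat u=u+s'K''$. By (14), the $i$th derivative in $b_j$ of $e^{-s\hat u-s^2K/2}(e^\Psi-1)$ is $O_\prec(\alpha^{i/2}/n)$. Since $\dot\pi$ annihilates cubic polynomials, deleting $\Psi$ changes the integral against $\dot\pi$ by $O_\prec(\alpha^2/n)$. For the same reason, that integral is itself $O_\prec(\alpha^2)$. The integral against $\pi_\kappa$ is close to one and changes by $O_\prec(1/n)$. Hence

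$$S_j=\langle F(u+s'K'',K)\rangle+O_\prec(\alpha^2/n).\tag{19}$$

The same argument with $J=\{j\}$, and $u,K$ defined accordingly, gives

$$S_j=F(u,K)+O_\prec(\alpha^2/n).\tag{20}$$

**Step 3: the conditional means.** Take $J=\{j\}$. Under $E_j$ we have $u\sim N(0,q)$, where $q=|w_J|^2/p=\alpha\{1+O_\prec(\delta)\}$. Since $D_J(z_J)=|w_J|^2-\operatorname{tr}\Gamma_J$, (F6) gives

$$K-q\prec\theta_j,\qquad\theta_j=\{|D_J(z_J)|+\sqrt n\}/p.$$

The symmetry $x_j\mapsto-x_j$ allows us to replace $F$ by $F^+$ under $E_j$. Also

$$E_j[(K-q)H_2(u;q)]=2w_J^T\Gamma_Jw_J/p^2\prec\alpha^2/n.$$

Expanding (20) in $K-q$ and using (17), we obtain

$$E_jS_j=E_j\,\mathcal S(u+\bar aq,q)+O_\prec(\alpha^2/n+\alpha^2\theta_j+\theta_j^2).$$

For a polynomial $P$ we have $EP(u+\bar aq)=\sum_i\bar a^iE[P(u)H_i(u;q)]/i!$. Apply this to (15), using orthogonality and $EH_4^2=EH_2^2H_4=24q^4$. The result is

$$E_j\,\mathcal S(u+\bar aq,q)=\frac{h^2q^4}{24}\big\{\bar a^4-6h\bar a^2+(3-\kappa)h^2\big\}+O_\prec(\alpha^5).$$

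The average over $j$ of the expression in braces is $h_*^2(\kappa_*-\kappa)+O_\prec(\delta)$.

Since $f$ is a mixture of translates of $f_J$, we have $D(\rho y)=\langle D_J(z_J+sx_j)\rangle$. By (13), $D_J(z_J)=D(\rho y)+O_\prec(\sqrt{n\alpha})$. Recall that $\mathcal I\asymp p\alpha^4$. Summing over $j$ gives

$$\sum_jE_jS_j=\mathcal I(\kappa_*-\kappa)+O_\prec(\mathcal E),\qquad\mathcal E=\delta(\mathcal I+\mathcal I^{1/2})\{1+D(\rho y)^2/n\}.\tag{21}$$

**Step 4: the fluctuations.** Put $R_j=S_j-T_j$. By (16), (18) and (19), $R_j\prec\delta\alpha^2$. For $J=\{j,k\}$, expanding (19) in $s'K''$ gives

$$S_j=F(u,K)+\frac{h_*^2}6\,a_k(x_j^Tx_k)\,H_3(x_j^Ty_J;\alpha)+O_\prec(\delta\alpha^2/\sqrt p).$$

The first term does not depend on $x_k$. The argument of $H_4$ in $T_j$ is

$$x_j^Ty_J+a_j(|x_j|^2-\alpha)+a_kx_j^Tx_k.$$

Expanding in the last summand writes $T_j$ as a term free of $x_k$, plus the same linear term, plus an error of the same order. Therefore $R_j-E_kR_j\prec\delta\alpha^2/\sqrt p$. Lemma S3, applied to $Y_j=R_j-E_jR_j$, gives

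$$\sum_j(R_j-E_jR_j)\prec\delta\alpha^2\sqrt p\asymp\delta\,\mathcal I^{1/2}.$$

Next expand $T_j$ around $x_j^Ty_{\{j\}}$. The linear term is odd in $x_j$, so

$$E_jT_j=\frac{h_*^2}8\big(|y_{\{j\}}|^2/p-\alpha\big)^2+O_\prec(\alpha^3/n)\prec\alpha^2/n.$$

Combining these estimates with (21) and Lemma 2, we obtain, simultaneously in $(\rho,h,\kappa)$,

$$\partial_\kappa\log f(\rho y)=\mathcal I(\kappa_*-\kappa)+\mathcal I^{1/2}Z+O_\prec(\mathcal E).\tag{22}$$

**Step 5: integration over the error variance.** Let $E_\rho$ refer to the density on $(0,\infty)$ proportional to $e^{\chi(\rho)}$, where $\chi(\rho)=(n-1)\log\rho+\log f(\rho y)$. By (4),

$$\partial_\kappa\log L=E_\rho\,\partial_\kappa\log f(\rho y).$$

Lemma S1 with $J=\emptyset$ shows that $\chi''\le-(n-1)/\rho^2$ everywhere, that $\chi''\ge-Cn$ on $[1/2,2]$, and that $\chi'(1)\prec n\sqrt\alpha$. The mode is therefore $\rho_0=1+O_\prec(\sqrt\alpha)$, and the density is at most

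$$C\sqrt n\exp\{-cn\min(|\rho-\rho_0|^2,|\rho-\rho_0|)\}.\tag{23}$$

By the polynomial bounds following (11), the region $|\rho-1|>\delta$ is negligible.

It remains to control the term $D(\rho y)^2$ in $\mathcal E$. Because (4) is scale invariant, varying $h$ is equivalent to varying the noise variance with the signal held fixed. The heat equation then shows that $\partial_hL=0$ is equivalent to $E_\rho D(\rho y)=0$. At such a point, (13) and (23) give

$$E_\rho D(\rho y)^2\le E_\rho\{D(\rho y)-D(\rho_0y)\}^2\le Cn.$$

Averaging (22) proves (5). ∎
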